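\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\vv{{\bf v}}
\def\uv{{\bf u}}
\def\sv{{\bf s}}
\def\cv{{\bf c}}
\def\R{{\bf R}}
\def\HS{{\rm HS}}
\def\Vc{{\cal V}}
\def\Ec{{\cal E}}
\def\Zc{{\cal Z}}
\newcommand{\bep}{\noindent Proof:\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Optimal bandwidth-free tapers for multiple taper spectral estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of tapers is bandwidth-free if the resolution of the multitaper
estimate is set only by the number, $K$, of tapers retained. The sinusoidal
tapers have this property but leak heavily. The Slepian tapers leak least but
must be recomputed for each bandwidth. We determine how little a bandwidth-free
family can leak. For the peak leakage nothing is lost: at every sample size and
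leakage level, one orthonormal family has exactly the Slepian bandwidth for all
$K$ at once. For the total leakage there is an unavoidable loss. If the
time-bandwidth product is $K+b\pi^{-2}\log K$, the least total leakage that one
family can sustain is asymptotically $\frac{b}{e^b-1}\pi^{-2}\log K$, while
recomputed Slepian tapers give $\log(1+e^{-b})\pi^{-2}\log K$. Thus the
sinusoidal tapers are optimal when $b=0$. For each $b\ge0$, we use
logarithmically chirped sinusoids to build a single family which attains this
limit, comes arbitrarily close to the Slepian peak leakage, and has
asymptotically minimum local bias. We also give a family with explicit finite
sample bounds whose estimates are computed from one fast Fourier transform.
\end{abstract}

\section{Introduction}

Let $y_1,\ldots,y_N$ be a segment of a real, zero mean, stationary time series
with spectral density $S(f)$. Given orthonormal tapers
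$\vv^{(1)},\vv^{(2)},\ldots$, Thomson's multitaper estimate \cite{T82} is
\begin{equation}\label{MT}
 \hat S_K(f)=\frac1K\sum_{k=1}^K
 \Big|\sum_{n=1}^N v^{(k)}_n y_n e^{-2\pi inf}\Big|^2 .
\end{equation}
The Slepian tapers \cite{S78} minimize the energy which leaks out of a
prescribed band. They depend on that band, while the best bandwidth varies with
$f$. Riedel and Sidorenko \cite{RS95} therefore introduced the minimum bias
tapers and the sinusoidal tapers,
$s^{(k)}_n=\sqrt{2/(N+1)}\,\sin\frac{\pi kn}{N+1}$. These families are
{\em bandwidth-free}: one list of tapers is fixed, and the bandwidth is changed
by changing $K$. This property underlies adaptive multitaper software
\cite{BP14}. Riedel and Sidorenko found numerically that their tapers are almost
as concentrated as the Slepian tapers, but that the energy outside the band can
be larger by orders of magnitude.

We ask whether this loss is a defect of the sinusoids or a necessary cost of
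using one family for all bandwidths. The answer depends on how leakage is
measured, and we give it sharply for the two standard measures.

Much is known at a fixed bandwidth. Landau and Widom \cite{LW80} found the
asymptotic distribution of the concentration eigenvalues, and nonasymptotic
bounds are given in \cite{KRD21,K26}. The resulting errors of Thomson's estimate
are analyzed in \cite{AR17,KRD22}, and a fast approximation to the Slepian
subspace is given in \cite{Z18}. In these works the tapers change with the band.
The closest earlier construction known to us is the local trigonometric basis of
Israel \cite{I15} (see also \cite{IM23}). It does not depend on the band, but
its bounds have unspecified constants and an extra power of the logarithm of the
leakage level. We know of no earlier lower bound which separates bandwidth-free
families from the Slepian tapers.

Section~2 defines the peak and total leakage. In Section~3, we show that one
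family has exactly the Slepian peak leakage for every $K$, and we give a fast
variant with explicit bounds. Section~4 proves the lower bound on the total
leakage of an arbitrary family. In Section~5, we construct tapers which attain
it and compare them with the sinusoidal and Slepian tapers. Section~6 bounds the
error of the spectral estimate. The Appendix contains the oscillatory integral
estimates.

\section{Measures of Leakage}

Put $N'=N+1$ and $t_n=n/N'$. We use the scaled frequency $x=2N'f$, in which the
$k$th sinusoidal taper is centered at $x=\pm k$. The band $|f|\le w$ becomes
$|x|\le X$, where $X=2N'w$ is the time-bandwidth product. The spectral window of
$\vv\in\R^N$ is
\[
 V(x)=\frac1{\sqrt{2N'}}\sum_{n=1}^N v_ne^{-i\pi xt_n},
 \qquad \int_{-N'}^{N'}|V|^2dx=\|\vv\|^2 .
\]
The function $|V|$ is even. The windows $V_k$ of any orthonormal basis satisfy
\begin{equation}\label{Bes}
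 \sum_{k=1}^N|V_k(x)|^2=\frac N{2N'}<\frac12 .
\end{equation}
We define two quadratic forms, both nonincreasing in $X$:
\[
 \Lambda_X(\vv)=\int_{X<|x|\le N'}|V|^2dx,\qquad
 \Lambda^*_X(\vv)=\int_{X<|x|\le N'}\frac{x^2}{X^2}|V|^2dx\ \ge\ \Lambda_X(\vv).
\]

A {\em family} is an ordered orthonormal system
$\vv^{(1)},\vv^{(2)},\ldots$ in $\R^N$, and $\Vc_K$ is the span of its first $K$
members. Its {\em peak leakage}, {\em total leakage} and {\em local bias} are
\[
 p_K(X)=\max_{\vv\in\Vc_K,\ \|\vv\|=1}\Lambda_X(\vv),\qquad
 L_K(X)=\sum_{k=1}^K\Lambda_X(\vv^{(k)}),
\]
\[
 B_K=\sum_{k=1}^K\int_{-N'}^{N'}x^2|V_k|^2dx .
\]
Like the estimate (\ref{MT}), these depend only on $\Vc_K$. We write $p_K^*$ and
$L_K^*$ for the larger quantities obtained from $\Lambda_X^*$. The starred total
leakage also controls the local bias.

\begin{lemma}\label{LB}
Every family satisfies $|L_K(X)-L_K(X')|\le|X-X'|$ and
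\[
 K^3/3\ \le\ B_K\ \le\ X^3/3+X^2L_K^*(X).
\]
\end{lemma}

\bep By (\ref{Bes}), the function $\sum_{k\le K}|V_k|^2$ is at most $1/2$. Its
integral is $K$. All three inequalities follow. \eop

The Slepian tapers $\psi_k(X)$ are the eigenvectors of $\Lambda_X$. For
$0<X<N'$ the eigenvalues are simple \cite{S78}, and we write them as
$1-\lambda_1(X)<\cdots<1-\lambda_N(X)$. The first $K$ Slepian tapers minimize
both $p_K(X)$ and $L_K(X)$. Let
\[
 \ell_K=\frac{\log K}{\pi^2},\qquad P(b)=\frac b{e^b-1},\qquad P(0)=1 .
\]
We call $X-K$ the {\em guard band}. If $X-K=(b+o(1))\ell_K$ with $b\ge0$ fixed,
the Landau--Widom theorem \cite{LW80} gives the minimum values
\begin{equation}\label{LW}
 1-\lambda_K(X)\to\frac1{1+e^b},\qquad
 \sum_{k\le K}(1-\lambda_k(X))\sim\log(1+e^{-b})\,\ell_K .
\end{equation}
Their theorem concerns continuous time. It carries over to $N\ge4K$ because, for
$w\le1/4$, the Dirichlet and sinc kernels on $[-w,w]$ differ by an operator of
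bounded trace norm. We use (\ref{LW}) only for comparison.

\section{Tapers with Minimum Peak Leakage}

\subsection{Exact Solution}

Our constructions use the following nesting lemma. Its induction step is a
standard fact about indefinite inner products \cite{B74}. The same mechanism
lies behind the minimax principles for nonlinear eigenvalue problems \cite{D55}.

\begin{lemma}\label{nest}
Let $\Ec_1\subset\Ec_2\subset\cdots$ be subspaces of $\R^N$, and let
$q_1\ge q_2\ge\cdots$ be quadratic forms. Suppose that each $\Ec_K$ contains a
$K$-dimensional subspace on which $q_K\le0$. Then there is one family such that,
for every $K$, $\Vc_K\subset\Ec_K$ and $q_K\le0$ on $\Vc_K$.
\end{lemma}

\bep Suppose that $\Vc_{K-1}$ has been constructed. Then $q_K\le0$ on
$\Vc_{K-1}$, and also on some $\Zc\subset\Ec_K$ of dimension $K$. Let $\Zc_0$
consist of the vectors of $\Zc$ which are $q_K$-orthogonal to $\Vc_{K-1}$. The
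bilinear form $q_K$ on $\Zc\times\Vc_{K-1}$ has rank $K-\dim\Zc_0$.

Assume that $\Zc_0\subset\Vc_{K-1}$. Then $q_K$ vanishes on $\Zc_0$. By the
Cauchy--Schwarz inequality for $-q_K$ on $\Zc$, the space $\Zc_0$ is
$q_K$-orthogonal to all of $\Zc$. The rank is then at most $K-1-\dim\Zc_0$, a
contradiction. Hence some ${\bf z}\in\Zc_0$ lies outside $\Vc_{K-1}$, and
$q_K\le0$ on $\Vc_K=\Vc_{K-1}+\R{\bf z}$. Let $\vv^{(K)}$ be a unit vector of
$\Vc_K$ orthogonal to $\Vc_{K-1}$. \eop

A nonzero window cannot vanish on an interval. Thus $\Lambda_X(\vv)$ is strictly
decreasing in $X$, and $\lambda_K(X)$ increases continuously and strictly from
$0$ to $1$ on $[0,N']$.

\begin{theorem}\label{exact}
Let $0<\epsilon<1$, and define $X_1<\cdots<X_N$ by
$1-\lambda_K(X_K)=\epsilon$. Thus $X_K$ is the least bandwidth at which any $K$
orthonormal tapers have peak leakage at most $\epsilon$. There is one family with
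\[
 p_K(X_K)=\epsilon\qquad\mbox{for all }K=1,\ldots,N .
\]
It is unique up to signs, and it is the Gram--Schmidt orthonormalization of
$\psi_1(X_1),\psi_2(X_2),\ldots,\psi_N(X_N)$.
\end{theorem}

\bep Lemma~\ref{nest}, with $\Ec_K=\R^N$ and
$q_K=\Lambda_{X_K}-\epsilon\|\cdot\|^2$, gives a family with
$p_K(X_K)\le\epsilon$. For any such family, $\Vc_K$ meets the span of
$\psi_K(X_K),\ldots,\psi_N(X_K)$ nontrivially. On that span $q_K\ge0$, with
equality only for multiples of $\psi_K(X_K)$. Hence $\psi_K(X_K)\in\Vc_K$ and
$p_K(X_K)=\epsilon$. Finally, $\psi_K(X_K)\notin\Vc_{K-1}$, since
$q_K<q_{K-1}\le0$ on the nonzero vectors of $\Vc_{K-1}$. \eop

{\em If the leakage level is fixed in place of the bandwidth, the tapers never
have to be recomputed, and no resolution is lost.}

\subsection{Combinations of Sinusoidal Tapers}

The next family also has low local bias and a fast algorithm. We use a result of
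Beckermann and Townsend \cite[Theorem 2.1 and Corollary 4.2]{BT17}. Suppose that
$A$ and $D$ are self-adjoint, that their spectra lie in $[a_3,a_4]$ and
$[a_1,a_2]$ with $a_2<a_3$, and that $AT-TD$ has rank at most two. Then the
singular values of $T$ satisfy
\begin{equation}\label{BT}
 \sigma_{2r+1}(T)\le4\,e^{-\pi^2r/\log(16\gamma)}\,\|T\|,\qquad
 \gamma=\frac{(a_3-a_1)(a_4-a_2)}{(a_3-a_2)(a_4-a_1)} .
\end{equation}
Their proof, written for matrices, applies unchanged when $A$ is a bounded
multiplication operator. Karnik, Romberg and Davenport \cite{KRD21} applied this
method to the Slepian eigenvalues.

\begin{theorem}\label{fast}
Let $0<\epsilon<1$, and let $X_K$ be the least positive integer $X$ with
\[
 X\ \ge\ K+3+\frac1{\pi^2}\log(16X)\log\frac{40}\epsilon .
\]
There is one family such that, whenever $X_K\le N$, the taper $\vv^{(K)}$ is a
linear combination of the first $X_K-1$ sinusoidal tapers, and
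\[
 p_K^*(X_K)\le\epsilon,\qquad L_K^*(X_K)\le\tfrac43\,\epsilon\,(X_K-K).
\]
\end{theorem}

\bep Write $X=X_K$ and $n=X-1$, and let $\Ec_K$ be the span of
$\sv^{(1)},\ldots,\sv^{(n)}$. Put $\tau(x)=\sin^2(\pi x/2N')$ and
$(D\vv)_j=(2v_j-v_{j-1}-v_{j+1})/4$, where $v_0=v_{N'}=0$. Then
$D\sv^{(k)}=\tau(k)\sv^{(k)}$. The function $\tau V$ differs from the window of
$D\vv$ by a constant multiple of $v_1+v_Ne^{-i\pi x}$.

Define $T$ on the complexification of $\Ec_K$ by $T\vv=(x/X)V$, restricted to
$X<|x|\le N'$. The $\sigma_j(T)^2$ are the eigenvalues of $\Lambda_X^*$ on
$\Ec_K$, and $\tau T-TD$ has rank at most two. The two spectra lie in
$[\tau(X),1]$ and $[0,\tau(n)]$. With $h=\pi/2N'$,
\[
 \gamma=\frac{\sin^2(Xh)\cos^2(nh)}{\sin((X+n)h)\,\sin h}
 \le\frac{\sin Xh}{\sin h}\le X .
\]
Moreover $x^2/X^2\le\frac{\pi^2}4\tau(x)/\tau(X)$ for $|x|\le N'$, and
$\int\tau|V|^2=\langle D\vv,\vv\rangle\le\tau(n)\|\vv\|^2$. Hence
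$\|T\|^2\le\pi^2/4$. With $\ell=\pi^{-2}\log(16X)$, (\ref{BT}) gives
\[
 \sigma_j(T)^2\le40\,e^{-(j-2)/\ell},\qquad j\ge1 .
\]
At most $J=2+\ell\log(40/\epsilon)$ of these numbers exceed $\epsilon$, and
$J\le n-K$. So Lemma~\ref{nest} applies with
$q_K=\Lambda^*_{X_K}-\epsilon\|\cdot\|^2$. By interlacing, the $j$th largest
eigenvalue of $\Lambda_X^*$ on $\Vc_K$ is at most
$\min(\epsilon,\sigma_j(T)^2)$. Comparison with an integral gives
$L_K^*\le\epsilon(J+\ell)\le\frac43\epsilon J$. \eop

The coefficient $1/\pi^2$ in the guard band is that of (\ref{LW}). For
comparison, the finite sample bound of \cite[Corollary 1]{KRD21} for the Slepian
tapers themselves has the coefficient $2/\pi^2$. As an example, take
$\epsilon=10^{-6}$ and $K=1000$. Then $X_K=1021$, the total leakage is at most
$2.8\times10^{-5}$, and by Lemma~\ref{LB} the local bias is within 6.5\% of the
minimum.

\begin{corollary}\label{cost}
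Let the tapers of Theorem~\ref{fast} be precomputed. After one Fourier transform
of length $2N'$, all of $\hat S_1(f),\ldots,\hat S_K(f)$ can be evaluated at any
multiple $f$ of $1/(2N')$ in ${\cal O}(K(X_K-K))$ operations.
\end{corollary}

\bep Let $Y$ be the Fourier transform of the data. As in \cite{RS95}, the
coordinate of the demodulated data along $\sv^{(j)}$ is a constant multiple of
$Y(f+\frac j{2N'})-Y(f-\frac j{2N'})$. At step $k$, store the $X_k-1-k$
coordinates of the data in an orthonormal basis of $\Ec_k\ominus\Vc_k$. Append
the new sinusoidal coordinates to obtain coordinates in
$\Ec_{k+1}\ominus\Vc_k$. One Householder reflection, independent of $f$ and of
the data, changes to a basis whose first member is $\vv^{(k+1)}$. The remaining
coordinates are stored for the next step. Since $X_k-k$ is nondecreasing, each
step costs ${\cal O}(X_K-K)$. \eop

\section{Lower Bound on the Total Leakage}

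For a single $K$, a family can coincide with the Slepian tapers. A lower bound
beyond (\ref{LW}) must therefore involve a range of $K$. One octave is enough.

\begin{theorem}\label{lower}
Fix $b\ge0$. As $m\to\infty$, uniformly over $N\ge3m$ and over all families of
at least $2m$ tapers,
\[
 \frac1m\sum_{K=m+1}^{2m}L_K(K+b\ell_K)\ \ge\ (P(b)-o(1))\,\ell_m .
\]
\end{theorem}

The function $P(s)=\frac s2\coth\frac s2-\frac s2$ is convex, and $-1<P'<0$. Put
\[
 \alpha=-P'(b),\qquad \kappa=P(b)+\alpha b=\min_s\,(P(s)+\alpha s)>0,
\]
\[
 Q(x)=(1-\alpha)\max(x,0)+\alpha\max(-x,0).
\]
For functions on the line we use the unitary transform
$\hat u(x)=2^{-1/2}\int u(t)e^{-i\pi xt}dt$.

We shall see that summing over $K$ charges the $k$th taper the cost $Q$ for
deviating from its own frequency. The next lemma bounds this cost below by a
form which does not depend on $k$. This type of duality is familiar in quantum
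estimation \cite{H82}. The lemma is an asymmetric fractional Hardy inequality
(compare \cite{BD11}), and the substitution in its proof is the one which
diagonalizes the finite Hilbert transform \cite{KP59}.

\begin{lemma}\label{hardy}
For every smooth complex $u$ with compact support in $(t_-,t_+)$, and every real
$x_0$,
\[
 \int Q(x-x_0)|\hat u|^2dx\ \ge\ \frac\kappa{2\pi^2}
 \int\Big(\frac1{t-t_-}+\frac1{t_+-t}\Big)|u|^2dt .
\]
\end{lemma}

\bep By modulation, translation and dilation, we may take $x_0=0$ and the
interval $(0,1)$. Put $\xi=\log\frac t{1-t}$, so that $d\xi=dt/(t(1-t))$. Let
$d\mu(\eta)=|\int ue^{-i\eta\xi}d\xi|^2d\eta/2\pi$. Then
\[
 \int d\mu=\int\frac{|u|^2dt}{t(1-t)},\qquad
 \int x|\hat u|^2dx=\frac1{\pi i}\int\bar u\,du=\frac1\pi\int\eta\,d\mu .
\]
By Plancherel's theorem,
\[
 2\pi^2\int|x||\hat u|^2dx=\iint_{\R^2}\frac{|u(t)-u(t')|^2}{(t-t')^2}\,dt\,dt' .
\]
The part where one variable is outside $(0,1)$ equals $2\int d\mu$. On the unit
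square, $dt\,dt'/(t-t')^2=d\xi\,d\xi'/(4\sinh^2\frac{\xi-\xi'}2)$. That part is
therefore the $\mu$-integral of
\[
 \int_{-\infty}^\infty\frac{2-2\cos\eta h}{4\sinh^2(h/2)}\,dh
 =4\sum_{j\ge1}\frac{\eta^2}{j^2+\eta^2}=2\pi\eta\coth\pi\eta-2 .
\]
Since $Q(x)=\frac12|x|+(\frac12-\alpha)x$, we obtain
\[
 \int Q|\hat u|^2dx=\frac1{2\pi^2}\int\big(P(s)+\alpha s\big)\,d\mu(\eta),
 \qquad s=-2\pi\eta .
\]
The integrand is at least $\kappa$. \eop

\noindent Proof of Theorem~\ref{lower}:
Complete the family to a basis and put $d=b\ell_m$. In this proof, $K$ ranges
over the integers in $(m,2m]$. By Lemma~\ref{LB}, it suffices to treat
$L_K=L_K(K+d)$. Since $P(b)\le1$, we may assume $\sum_KL_K\le m\ell_m$.

{\em Step 1: the cost of each taper.} By (\ref{Bes}), the in-band energy of the
unused tapers is
\[
 H_K=\sum_{k>K}\int_{|x|<K+d}|V_k|^2dx=(K+d)\frac N{N'}-(K-L_K)
 =L_K+d+{\cal O}(1).
\]
Therefore
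\begin{equation}\label{Sig}
 \Sigma:=\sum_K\big[(1-\alpha)L_K+\alpha H_K\big]
 =\sum_KL_K+\alpha b\,m\ell_m+{\cal O}(m).
\end{equation}
Changing the order of summation gives $\Sigma=2\sum_k\int_0^{N'}Q_k|V_k|^2dx$,
where
\[
 Q_k(x)=(1-\alpha)\,\#\{K:k\le K<x-d\}+\alpha\,\#\{K:x-d<K<k\}.
\]
Clearly
\begin{equation}\label{Qk}
 Q(x-k-d)\le Q_k(x)+1\qquad\mbox{for }m<k\le2m,\quad m\le x-d\le2m .
\end{equation}

{\em Step 2: localization.} Fix $0<\delta<1/6$. Constants $C$ may depend on $b$
and $\delta$. By averaging, there are $K_1\in[(1+\delta)m,(1+2\delta)m]$ and
$K_2\in[(2-2\delta)m,(2-\delta)m]$ at which $L_K+H_K\le C\log m$. Let
$I=\{K_1+1,\ldots,K_2\}$ and $\Omega=[K_1+d,K_2+d]$. Then
\begin{equation}\label{cut}
 \sum_{k\notin I}\int_\Omega|V_k|^2dx
 +\sum_{k\in I}\int_{[0,N']\setminus\Omega}|V_k|^2dx\le C\log m .
\end{equation}
Let $\chi(x)=\int\zeta(t)e^{-i\pi xt}dt$, where $\zeta$ is a fixed smooth
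probability density with compact support in $(-1,1)$. Put $R=m^{1-\delta}$.
Define functions $g_k$ for all $k$, and $h_k$ for $k\in I$, by
\[
 \hat g_k=1_\Omega V_k,\qquad
 \hat h_k(x)=\chi\Big(\frac{x-k-d}R\Big)V_k(x).
\]
Set $h_k=0$ for $k\notin I$. Each $h_k$ is a combination of modulated copies of
$\zeta(R(t-t_n))$, so it is smooth and supported in $(-1/R,1+1/R)$.

If $k\in I$ and $x-d\notin[m,2m]$, then $|x-k-d|/R\ge\delta m^\delta$. Since
$\chi$ decays rapidly and $|V_k|\le1$, such $x$ contribute ${\cal O}(1)$ in
total to the sums in (\ref{up}) and (\ref{close}) over $k\in I$. From (\ref{Qk})
and $|\chi|\le1$,
\begin{equation}\label{up}
 \sum_{k\in I}\int Q(x-k-d)|\hat h_k|^2dx\le\Sigma/2+Cm .
\end{equation}
Next we use $|\chi(s)-1|^2\le CQ(s)$ and (\ref{Qk}) for $k\in I$ and
$x\in\Omega$, and (\ref{cut}) for the remaining terms. This gives
\begin{equation}\label{close}
 \sum_{k=1}^N\|h_k-g_k\|^2\le C\,\frac{\Sigma+m}R+C\log m\le C\,\frac{m\log m}R .
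\end{equation}

{\em Step 3: the tapers fill the time interval.} Since the tapers form a basis,
\[
 \sum_{k=1}^N|g_k(t)|^2
 =\frac1{4N'}\sum_{n=1}^N\Big|\int_\Omega e^{i\pi x(t-t_n)}dx\Big|^2 .
\]
By Parseval's identity, the same expression summed over all integers $n$ equals
$|\Omega|/2$. Its $n$th term is at most $1/(\pi^2N'(t-t_n)^2)$. With
$r=m^{1-2\delta}$, it follows that
\[
 \sum_k|g_k(t)|^2\ge|\Omega|/2-Cr\qquad\mbox{for }1/r\le t\le1-1/r .
\]
Let $\omega(t)=(t+1/R)^{-1}+(1+1/R-t)^{-1}$ on this interval, and let $\omega=0$
elsewhere. Then $\omega\le2r$ and $\int\omega=2\log r+{\cal O}(1)$. By
(\ref{close}),
\[
 \sum_k\int\omega|h_k-g_k|^2dt\le C(r/R)\,m\log m=o(m\log m).
\]
Since $|\Omega|\ge(1-4\delta)m$, the triangle inequality gives
\[
 \sum_{k\in I}\int\omega|h_k|^2dt\ \ge\ (1-o(1))\,|\Omega|\log r
 \ \ge\ (1-6\delta-o(1))\,m\log m .
\]
Apply Lemma~\ref{hardy} to each $h_k$ in (\ref{up}). We obtain
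$\Sigma\ge(1-6\delta-o(1))\,\kappa m\ell_m$. Now let $\delta\to0$, and use
(\ref{Sig}) and $\kappa-\alpha b=P(b)$. \eop

\section{Chirped Tapers and Comparison of Leakages}

Equality in Lemma~\ref{hardy} is approached by the chirp $(t/(1-t))^{-i\beta}$
with $\beta=b/2\pi$. It has constant modulus, so it does not downweight the ends
of the record. Nevertheless its sidelobes on one side are reduced by the factor
$P(b)$. (The same Fourier integral produces Planck's factor in the Unruh effect
\cite{AM04}.) We insert a regularized form of this phase into the sinusoidal
tapers. Let $M_k=k/\sqrt{\log(k+1)}$, and define
\[
 \theta(t,M)=(2t-1)\log(1+M)-\log\frac{1+Mt}{1+M(1-t)},
\]
\begin{equation}\label{chirp}
 \Phi_k(t)=\pi kt+\beta\,\theta(t,M_k),\qquad
 u^{(k)}_j=\sqrt{2/N'}\,\sin\Phi_k(t_j).
\end{equation}
We call the $\uv^{(k)}$ {\em chirped sinusoids}. For $b=0$ they are the
sinusoidal tapers. Put
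\[
 d_n=\frac b{\pi^2}\log(1+M_n),\qquad X(n)=n+d_n+2 .
\]
The next two lemmas are proved in the Appendix. In both, $n\le N/3$, the
constants depend only on $b\ge0$, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt
norm.

\begin{lemma}\label{gram}
The Gram matrix $G_n$ of $\uv^{(1)},\ldots,\uv^{(n)}$ satisfies
\[
 \|G_n-I\|_\HS^2\le C\sqrt{\log(n+1)}.
\]
\end{lemma}

\begin{lemma}\label{dec}
There are linear maps $T^0,T^1$ from $\R^n$ into a Hilbert space such that
$\Lambda^*_{X(n)}(\sum_kc_k\uv^{(k)})=\|(T^0+T^1)\cv\|^2$ and
\[
 \|T^0\|^2\le\frac1{1+e^b},\quad
 \|T^0\|_\HS^2=P(b)\ell_n+{\cal O}(1),\quad
 \|T^1\|_\HS^2\le C\sqrt{\log(n+1)} .
\]
\end{lemma}

\begin{theorem}\label{main}
Fix $b\ge0$ and $\epsilon>1/(1+e^b)$. There are bandwidths
$X_K=K+b\ell_K+{\cal O}(\sqrt{\log K})$ and, for every sufficiently large $N$,
one family such that for all $K\le N/4$:
\begin{quote}
(i) $\ p_K^*(X_K)\le\epsilon$;

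(ii) $\ L_K^*(X_K)\le(P(b)+o(1))\,\ell_K$;

(iii) $\ B_K=\frac13K^3\,\big(1+{\cal O}(K^{-1}\log K)\big)$.
\end{quote}
The error terms refer to $K\to\infty$ and are uniform in $N$.
\end{theorem}

\bep Let $0<\eta<1$. By Lemmas~\ref{gram} and~\ref{dec}, the inequalities
\[
 \cv^TG_n\cv\ge(1-\eta)\|\cv\|^2,\qquad\|T^1\cv\|\le\eta\|\cv\|
\]
hold on a subspace of $\R^n$ of codimension at most
$r_n(\eta)=C\eta^{-2}\sqrt{\log(n+1)}$. The map
$\cv\mapsto\sum c_k\uv^{(k)}$ is injective on this subspace. Call its image
$\Zc_n(\eta)$.

Choose $\eta_0$ with $((1+e^b)^{-1/2}+\eta_0)^2\le\epsilon(1-\eta_0)$. Then
$\Lambda^*_{X(n)}\le\epsilon\|\cdot\|^2$ on $\Zc_n(\eta_0)$. Let $n_K$ be the
least $n$ with $n-r_n(\eta_0)\ge K$, and put $X_K=X(n_K)$. Both sequences are
nondecreasing, $n_K=K+{\cal O}(\sqrt{\log K})$, and $X_K$ has the stated form.
For large $N$, $K\le N/4$ implies $n_K\le N/3$. Apply Lemma~\ref{nest} with
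$\Ec_K={\rm span}(\uv^{(1)},\ldots,\uv^{(n_K)})$ and
$q_K=\Lambda^*_{X_K}-\epsilon\|\cdot\|^2$. This gives a family satisfying (i).

To prove (ii), write $n=n_K$ and let ${\cal W}=\Vc_K\cap\Zc_n(\eta)$. The
orthogonal complement of ${\cal W}$ in $\Vc_K$ has dimension at most
$r_n(\eta)$. By (i), it contributes at most $\epsilon r_n(\eta)$ to the trace
$L^*_K(X_K)$. For the coefficient vectors of ${\cal W}$, choose an orthonormal
basis $\cv_j$ which is also $G_n$-orthogonal. The trace on ${\cal W}$ is
\[
 \sum_j\frac{\|(T^0+T^1)\cv_j\|^2}{\cv_j^TG_n\cv_j}
 \le\frac{\|T^0+T^1\|_\HS^2}{1-\eta}
 =\frac{P(b)\ell_n+{\cal O}(\log^{3/4}n)}{1-\eta}.
\]
The choice $\eta=(\log n)^{-1/6}$ proves (ii), and Lemma~\ref{LB} gives (iii).
\eop

Theorems~\ref{lower} and~\ref{main}, with the Lipschitz bound of Lemma~\ref{LB},
determine the optimum.

\begin{corollary}\label{law}
For fixed $b\ge0$, as $m\to\infty$ with $N\ge8m$,
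\[
 \min_{\rm families}\ \frac1m\sum_{K=m+1}^{2m}L_K(K+b\ell_K)
 \ \sim\ \frac b{e^b-1}\,\frac{\log m}{\pi^2}.
\]
One family attains this limit in all octaves at once.
\end{corollary}

\begin{corollary}\label{sine}
For fixed $b\ge0$ and $N\ge4K$, the sinusoidal tapers have
$L_K(K+b\ell_K)\sim\ell_K$. They attain the limit in Corollary~\ref{law} if and
only if $b=0$.
\end{corollary}

\bep Let $X=K+b\ell_K$. Reductions (a)--(c) of the Appendix, with $\beta=0$,
change $\sqrt{L_K(X)}$ by ${\cal O}(1)$. They replace $L_K(X)$ by
\[
 2\sum_{K/2<k\le K}\int_X^{X+K}\frac{\sin^2(\pi(x-k)/2)}{\pi^2(x-k)^2}\,dx
 =\frac1{\pi^2}\log\frac K{1+X-K}+{\cal O}(1). \qquad\Box
\]

Table~1 compares the three coefficients. Without a guard band, the sinusoidal
tapers leak asymptotically $1/\log2\approx1.44$ times as much as the Slepian
tapers, and {\em no bandwidth-free family does better}. This accounts for the
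near agreement observed in \cite{RS95}. Summing the first eight rows of Table~3
of that paper gives total leakages of $0.48$ and $0.37$.

With a guard band, the sinusoidal tapers gain nothing to leading order, while
the optimal family gains exponentially in $b$. For large $b$, the cost of being
bandwidth-free is a factor of about $b$. The fast tapers of Theorem~\ref{fast},
with $\epsilon=40e^{-b}<1$, are asymptotically within a factor of $54$ of the
optimum for every such $b$.

\begin{center}
Table~1. Limit of $L_K(K+b\ell_K)/\ell_K$\\[2mm]
\begin{tabular}{|c|c|c|c|}
\hline
$b$ & Sinusoidal & Best bandwidth-free & Slepian, recomputed\\
 & tapers & family, $b/(e^b-1)$ & for each $K$, $\log(1+e^{-b})$\\
\hline
0 & 1 & 1 & .693\\
2 & 1 & .313 & .127\\
4 & 1 & .0746 & .0181\\
8 & 1 & .00268 & .000335\\
\hline
\end{tabular}
\end{center}

\section{Local Error Analysis}

The leakage bounds give error bounds by the usual calculation (compare
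\cite{RS95,KRD22}).

\begin{theorem}\label{err}
Let the series be Gaussian with $S\le S_{\max}$. Suppose that
$p_K(X)\le\epsilon$, and that $w=X/2N'$ satisfies $w<f<\frac12-w$. If
$S\le S_w$ and $|S''|\le A$ on $[f-w,f+w]$, then
\[
 E\,|\hat S_K(f)-S(f)|^2\ \le\
 \Big[\frac{AX^3}{24KN'^2}+\epsilon S_{\max}\Big]^2
 +\frac{(S_w+3\epsilon S_{\max})^2}K .
\]
\end{theorem}

\bep The mean of $\hat S_K(f)$ is the average of $S(f+x/2N')$ against the even
density $K^{-1}\sum_{k\le K}|V_k|^2\le1/(2K)$. Taylor's formula bounds the bias
from $|x|\le X$ by the first term in the bracket. The rest of the bias is at
most $e:=\epsilon S_{\max}$.

Let $z_k$ be the tapered transforms in (\ref{MT}), and put
$\Gamma=[Ez_j\bar z_k]$ and $\Gamma'=[Ez_jz_k]$. The variance is
\[
 K^{-2}(\|\Gamma\|_\HS^2+\|\Gamma'\|_\HS^2)\le K^{-1}(\|\Gamma\|^2+\|\Gamma'\|^2).
\]
The bound $p_K\le\epsilon$ extends to complex combinations of the tapers, since
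$\Lambda_X$ has a real matrix. Hence $\|\Gamma\|\le S_w+e$. The bands about $f$
and $-f$ are disjoint. The Cauchy--Schwarz inequality, applied on the first band
and on its complement, gives $\|\Gamma'\|^2\le4e(S_w+e)$. \eop

Take the tapers of Theorem~\ref{fast} with $\epsilon S_{\max}\le S(f)/N$. If
$K\to\infty$ and $\log(1/\epsilon)=o(K/\log K)$, then $X_K/K\to1$, and the bound
is asymptotic to
\[
 \Big[\frac{AK^2}{24N^2}\Big]^2+\frac{S_w^2}K .
\]
This is the form of the local loss which Riedel and Sidorenko derived for the
sinusoidal tapers and a fixed smooth spectrum. Here $S$ may be arbitrary, below
$S_{\max}$, away from $\pm f$. For $K$ of order $N^{4/5}$, the dynamic range may
be as large as $\exp(o(N^{4/5}/\log N))$. One list of tapers serves every
frequency and every choice of $K$.

\section{Conclusion}

The bandwidth of a multitaper estimate can be adjusted by adding and deleting
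tapers without giving up protection from leakage. The bandwidth parameter of the
Slepian tapers is replaced by a leakage level, which is chosen once from the
dynamic range of the data.

For the peak leakage, one family matches the Slepian tapers exactly at every $K$.
For the total leakage, the best coefficient is $b/(e^b-1)$ in place of
$\log(1+e^{-b})$. The sinusoidal tapers solve the case $b=0$. Tapers built from
chirped sinusoids solve the general case and keep the minimum local bias to
leading order.

Theorems~\ref{exact} and~\ref{fast} hold at every sample size. The law for the
total leakage is asymptotic for fixed $b$, and like (\ref{LW}) it is an
expansion in $\log K$.

\section{Appendix: Estimates for the chirped sinusoids}

Primes denote derivatives in $t$. Put $\dot\theta=M\,\partial\theta/\partial M$
and $\bar t=\min(t,1-t)$. Direct differentiation gives
\begin{equation}\label{der}
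 |\theta'|\le2M,\quad|\dot\theta'|\le2M,\quad\int_0^1|\theta''|dt\le2M,\quad
 |\dot\theta''|\le\frac{4M^2}{(1+M\bar t)^3}.
\end{equation}
Also $\Phi_k(0)=0$, $\Phi_k(1-t)=\pi k-\Phi_k(t)$, $M_k=o(k)$ and
$0<d\log M_k/dk<1/k$. In particular, $|\Phi_j'-\pi j|\le\pi k/10$ whenever
$j\le k$ and $k\ge k_0(b)$.

\medskip\noindent Proof of Lemma~\ref{gram}:
The entries with $j,k<k_0$ are bounded. Let $j\le k$ and $k\ge k_0$. By Poisson
summation,
\[
 \langle\uv^{(j)},\uv^{(k)}\rangle=\sum_{l\in{\bf Z}}\int_0^1
 \big[\cos(\Phi_k-\Phi_j+2\pi lN't)-\cos(\Phi_k+\Phi_j+2\pi lN't)\big]dt .
\]
For $j=k$ and $l=0$, the first integral is $1$. Each of the other phases
$\Theta$ takes values in $\pi{\bf Z}$ at both endpoints. If $\Theta'$ does not
vanish, then
\begin{equation}\label{ibp}
 \int_0^1\cos\Theta\,dt=\int_0^1\frac{\Theta''\sin\Theta}{\Theta'^2}\,dt .
\end{equation}
For $l\ne0$ we have $|\Theta'|\ge|l|N$. For the sum $\Phi_k+\Phi_j$, and for the
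difference with $j\le k/2$, we have $\Theta'\ge k/2$. By (\ref{der}), all these
terms together are ${\cal O}(M_k/k^2)$.

There remains $\Theta=\Phi_k-\Phi_j$ with $0<m=k-j<k/2$. Here $\Theta-\pi mt$ is
the integral of $\beta\dot\theta$ over an interval of $\log M$ of length at most
$2m/k$. After increasing $k_0$,
\[
 m\le\Theta'\le Cm,\qquad|\sin\Theta|\le\min(1,Cm\bar t),\qquad
 |\Theta''|\le\frac{Cm}k\,\frac{M_k^2}{(1+M_k\bar t)^3}.
\]
So (\ref{ibp}) is at most $Ck^{-1}\min(1,M_k/m)$ in modulus. Consequently
\[
 \sum_{j\le k}|(G_n-I)_{jk}|^2\le\frac{CM_k}{k^2}=\frac C{k\sqrt{\log(k+1)}} .
\]
Summing over $k\le n$ proves the lemma. \eop

\noindent Proof of Lemma~\ref{dec}:
By Poisson summation, the window of $\uv^{(k)}$ is
$U_k(x)=\sum_lF_k(x+2lN')$, where
\[
 F_k=\frac{J_k^+-J_k^-}{2i},\qquad
 J_k^\pm(x)=\int_0^1e^{\pm i\Phi_k(t)-i\pi xt}dt .
\]
We first claim that
\begin{equation}\label{tail}
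 |F_k(x)|\le Ck/x^2\qquad\mbox{for }|x|\ge2k .
\end{equation}
For $k\ge k_0$, integrate $J^\pm_k$ by parts once. The remainders are
${\cal O}(M_k/x^2)$. The boundary terms differ by ${\cal O}(k/x^2)$, because
$e^{i\Phi_k}=e^{-i\Phi_k}$ at both endpoints. For the finitely many $k<k_0$,
(\ref{tail}) holds because $\sin\Phi_k$ is smooth and vanishes at the endpoints.

Write $X=X(n)$. Under time reversal, $\uv^{(k)}$ is symmetric for odd $k$ and
antisymmetric for even $k$. The two parity classes are therefore orthogonal for
$\Lambda_X^*$. Hence $\Lambda^*_X(\sum c_k\uv^{(k)})=\|T\cv\|^2$, where $T$ is
the direct sum, over the two classes, of the maps into $L^2(X,N')$ with kernel
$\sqrt2\,(x/X)U_k(x)$.

We simplify this kernel in five steps and put all the changes into $T^1$. By the
size of a change we mean its squared Hilbert--Schmidt norm. For bounded $n$,
(\ref{tail}) shows that we may take $T^0=0$. We therefore assume that $n$ is
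large.

(a) Drop the aliases $l\ne0$. By (\ref{tail}) they sum to ${\cal O}(k/N^2)$, so
this change has size ${\cal O}(n/N)$.

(b) Drop the entries with $k\le n/2$ or $x>X+2\lceil n/2\rceil$. For these,
(\ref{tail}) applies, and the size is at most
$C\sum_{k\le n}\int_n^\infty k^2n^{-2}x^{-2}dx={\cal O}(1)$. In the remaining
region $x/X$ is bounded, and a pointwise change of ${\cal O}(1/n)$ has size
${\cal O}(1)$.

(c) Drop $J_k^-$, which is ${\cal O}(1/n)$ by integration by parts.

(d) We have
\[
 e^{i\Phi_k(t)}=(1+M_k)^{-i\beta}\,e^{i\pi(k+d_k)t}
 \Big(\frac{1+M_kt}{1+M_k(1-t)}\Big)^{-i\beta}.
\]
Replace the last factor by $(t/(1-t))^{-i\beta}$. The squared $L^2$ error is at
most $C\int_0^1\log^2(1+\frac1{M_kt})\,dt\le C/M_k$. By Plancherel's theorem,
the size of this change is at most
$C\sum_{n/2<k\le n}1/M_k\le C\sqrt{\log n}$.

Up to a unimodular factor depending only on $k$, the kernel is now
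$2^{-1/2}(x/X)\,\Xi(z)$, where $z=x-k-d_k\ge2$ and
\[
 \Xi(z)=\int_0^1\Big(\frac t{1-t}\Big)^{-i\beta}e^{-i\pi zt}dt .
\]
Move the contour to the rays $t=-is$ and $t=1-is$, $s>0$, and expand at $s=0$.
This gives
\[
 \Xi(z)=a(z)+e^{-i\pi z}\,\overline{a(z)}+{\cal O}(z^{-2}),\qquad
 a(z)=\Gamma(1-i\beta)(i\pi z)^{-1+i\beta}.
\]
Since $|\Gamma(1-i\beta)|^2=\pi\beta/\sinh\pi\beta$,
\begin{equation}\label{planck}
 |a(z)|^2=\frac{P(b)}{\pi^2z^2}.
\end{equation}

(e) Within one parity class, write $k=n-\rho-2j$ with $\rho\in\{0,1\}$ fixed,
and write $x=X+2q+\sigma$ with $0\le\sigma<2$. Here $j$ and $q$ are nonnegative
integers. Since $0\le d_n-d_k\le C(n-k)/n$ and $n-k\le z$,
\[
 z=2(q+j)+{\cal O}(1),\quad
 e^{-i\pi z}=(-1)^\rho e^{-i\pi\sigma}+{\cal O}(z/n),\quad
 x/X=1+{\cal O}(z/n).
\]
Define
\[
 a_{qj}=\int_q^{q+1}\!\!\int_j^{j+1}a(2s+2s')\,ds'\,ds .
\]
We replace the kernel by
$2^{-1/2}(a_{qj}+(-1)^\rho e^{-i\pi\sigma}\,\overline{a_{qj}})$, keeping the
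unimodular factor. The pointwise change is ${\cal O}(1/n+(1+q+j)^{-2})$, so its
size is ${\cal O}(1)$.

The resulting map is $T^0$, and the bound on $T^1=T-T^0$ is proved. Integration
over $\sigma$ removes the cross terms between $a_{qj}$ and $\overline{a_{qj}}$.
By (\ref{planck}), each class contributes
\[
 2\sum_{q,j}|a_{qj}|^2=\frac{P(b)}{2\pi^2}\log n+{\cal O}(1)
\]
to $\|T^0\|_\HS^2$, as claimed.

It remains to bound the operator norm. Let ${\cal A}$ be the integral operator
on $L^2(0,\infty)$ with kernel $a(2s+2s')$, and let $\bar{\cal A}$ have the
conjugate kernel. Within one class, absorb the unimodular factors into $\cv$,
and regard the result as a step function $c$ with unit steps. The matrix
$[a_{qj}]$ is a compression of ${\cal A}$, so
\[
 \|T^0\cv\|^2\le\|{\cal A}c\|^2+\|\bar{\cal A}c\|^2 .
\]
By the beta integral, ${\cal A}$ maps $s^{-1/2+i\eta}$ to
$g(\eta)s^{-1/2+i(\eta+\beta)}$, where
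\[
 g(\eta)=(2\pi i)^{-1+i\beta}\,\Gamma(\tfrac12+i\eta)\,
 \Gamma(\tfrac12-i\eta-i\beta),
\]
\[
 |g(\eta)|^2=\frac{e^{-\pi\beta}}{4\cosh\pi\eta\,\cosh\pi(\eta+\beta)} .
\]
The Mellin transform therefore turns
${\cal A}^*{\cal A}+\bar{\cal A}^*\bar{\cal A}$ into multiplication by
\[
 |g(\eta)|^2+|g(-\eta)|^2=\frac{1+e^{-b}}{2(\cosh2\pi\eta+\cosh b)}
 \ \le\ \frac1{1+e^b}. \qquad\Box
\]

\end{document}
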